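# Saturation under arbitrary penalization in nonparametric instrumental regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

The rate of the Tikhonov estimator stops improving once the exponent of the source condition exceeds two. We show that no nonrandom penalty removes this saturation. The setting is a scalar instrumental regression with an operator that smooths by $a\ge2$ derivatives. The fit is measured by a cosine series criterion, with at least $\log n$ instruments and at most a small power of $n$ basis functions. The penalty may be nonconvex or discontinuous, may encode any constraint, and may be tuned by an oracle. For every sequence of penalties there is a fixed distribution, satisfying the source condition of every order, under which the squared error is at least of order $n^{-4a/(6a+1)}$. This distribution can be taken to be identified or nonidentified. The $L^2$ penalty attains the bound, and a single additional Tikhonov iteration beats it by a power of $n$.

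*Keywords:* Instrumental variable, Penalized minimum distance, Saturation, Source condition, Lower bound, Concentration of measure

*JEL classifications:* Primary C14; secondary C26

## 1 Introduction

Consider a response $Y$, an endogenous variable $Z\in[0,1]$ and an instrument $W\in[0,1]$ related by

$$Y=\varphi(Z)+U,\qquad \mathbb E(U|W)=0. \tag{1.1}$$

The function $\varphi$ solves an ill-posed equation $r=T\varphi$, where $T$ is the integral operator whose kernel is the density of $(Z,W)$. Many estimators of $\varphi$ minimize a criterion of the form

$$\|\hat r-\hat Tg\|^2+\alpha P(g), \tag{1.2}$$

in which $P$ is a norm, a roughness measure or the indicator of a constraint set. See, e.g., Newey and Powell (2003), Hall and Horowitz (2005), Darolles, Fan, Florens, and Renault (2011) and Chen and Pouzo (2012).

Florens, Johannes, and Van Bellegem (2011), hereafter FJV, ask what can be gained from the choice of $P$. They work under the source condition $\varphi=(T^\star T)^{\beta/2}\psi$. With the $L^2$ penalty, their bound on the squared error stalls at $\delta^{2/3}$ when $\beta\ge2$, where $\delta$ is the mean square error of $(\hat r,\hat T)$. They conjecture that this exponent cannot be improved. They remove the saturation by a penalty built from $T$, and by a Sobolev penalty when $\varphi$ is smooth and $T$ is adapted to the Sobolev scale. Without identification, it reappears in their bound for the Sobolev penalty.

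This leaves open whether some other penalty, chosen without knowing $T$, can exploit a source condition with $\beta>2$. We give a negative answer at three levels. Throughout, $a\ge 2$ is the order of smoothing of the operator.

(A) Suppose that the true operator is used in (1.2). For every function $P:L^2\to(-\infty,+\infty]$ there is an adapted operator, and a solution satisfying all source conditions, for which the worst-case squared error is at least of order $\delta^{2/3}$ along the whole regularization path.

(B) Suppose that $r$ and $T$ are estimated by cosine series from $n$ observations, with dimensions in the range (2.2) below. Then the barrier is $n^{-4a/(6a+1)}$. It holds under a fixed distribution, with probability tending to one. It persists if an oracle chooses $\alpha$, the series dimensions, and the penalty from a nonrandom list of $\exp(cn^{1/(6a+1)})$ candidates.

(C) The same bounds hold for the minimal norm solution of a nonidentified model. Over our classes with $\beta\ge2$, the $L^2$ penalty is therefore rate optimal among these penalized estimators. When $\beta>2$, all of them are polynomially slower than iterated Tikhonov regularization.

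The saturation theorems known to us concern a given penalty or a given family of spectral filters. For deterministic noise, see Groetsch (1984), Neubauer (1997), Mathé (2004) and Herdman, Spies, and Temperini (2011). For ridge regression, see Li, Zhang, and Lin (2023) and Wu, Bartlett, Kakade, Lee, and Yu (2025).

The closest results about whole classes of penalties come from high-dimensional regression. Zhang, Wainwright, and Jordan (2017) treat coordinate-separable penalties, and Celentano and Montanari (2022) treat convex ones. Dauber, Feder, Koren, and Livni (2020) show that no distribution-independent regularizer explains the behaviour of stochastic gradient descent in convex optimization. We know of no earlier saturation theorem that is free of assumptions on the penalty. Minimax lower bounds, such as those of Chen and Reiss (2011), cannot provide one, since here a faster estimator exists.

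Our proof is a revealed preference argument in the spirit of Samuelson (1938). We exchange a block of the signal with a block of the noise. This gives two data sets, each of which is better fitted by the regression function of the other. A fixed penalty cannot overrule both preferences. Gaussian concentration turns this obstruction into an exponentially small probability of success.

Section 2 gives the upper bounds that serve as benchmarks. Section 3 treats (A) and (B), and Section 4 treats (C). All proofs are in the appendix.

## 2 Convergence rate of Tikhonov and iterated Tikhonov estimators

### 2.1 Source condition and series estimators

Let $f$ be the density of $(Z,W)$, let $L^2=L^2[0,1]$, and set

$$Tg(w)=\int_0^1g(z)f(z,w)\,dz,\qquad r(w)=\mathbb E(Y|W=w)f_W(w).$$

We write $\varphi^+$ for the solution of $r=Tg$ with minimal $L^2$ norm.

Let $e_0=1$ and $e_j(x)=\sqrt2\cos(\pi jx)$, and let $\Pi_k$ be the projection on the span of $e_0,\dots,e_k$, with $\Pi_\infty=I$. The Sobolev space $H^s$ has norm $\|g\|_s^2=\sum_j\max(1,j)^{2s}\langle g,e_j\rangle^2$. Following FJV, who use a sine basis, we call $T$ *adapted* if $\|Tg\|\asymp\|g\|_{-a}$.

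**Assumption 2.1.** *The distribution $F$ of $(Y,Z,W)$ satisfies (1.1) with $\varphi\in L^2$, and*

1. *$f\le M$ and $\mathbb E(Y^4|W)\le M$;*
2. *$\|T(I-\Pi_k)\|+\|(I-\Pi_k)T\|\le Mk^{-a}$ for all $k\ge1$;*
3. *$\varphi^+=(T^\star T)^{\beta/2}\psi$ with $\|\psi\|\le M$.*

Denote this class by $\mathcal F(a,\beta)$. We always take $a\ge2$, and $M$ is a fixed constant that is large enough in terms of $a$ and $\beta$. Identification is not assumed.

From an i.i.d. sample we form the series estimators

$$\hat r=\sum_{j=0}^K\Big\{\frac1n\sum_{i=1}^nY_ie_j(W_i)\Big\}e_j,\qquad 
\hat Tg=\sum_{j=0}^K\Big\{\frac1n\sum_{i=1}^n(\Pi_Jg)(Z_i)e_j(W_i)\Big\}e_j. \tag{2.1}$$

Put

$$m_n=n^{1/(6a+1)},\qquad \varepsilon_n=m_n^{-2a},\qquad\text{so that}\quad \varepsilon_n^3=m_n/n .$$

Fix $\kappa$ with $1/(2a+1)\le\kappa<(2a-1)/(6a+1)$. The value $\kappa=1/5$ is always allowed. We call $(J,K)$ *admissible* if

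$$m_n\le J\le n^\kappa,\qquad \log n\le K\le n^\kappa. \tag{2.2}$$

### 2.2 Upper bounds

The iterated Tikhonov estimators are defined by $\hat\varphi^{(0)}=0$ and

$$\hat\varphi^{(q)}=\arg\min_g\big\{\|\hat r-\hat Tg\|^2+\alpha\|g-\hat\varphi^{(q-1)}\|^2\big\}.$$

The case $q=1$ is the usual Tikhonov estimator.

**Theorem 2.1.** *Let $a\ge 2$, $\beta\ge2$, $q\ge1$ and $b=\min(\beta,2q)$. Take $J=K=\lfloor n^{1/(2a+1)}\rfloor$ and $\alpha=n^{-2a/(2ab+2a+1)}$. Then*

$$\sup_{F\in\mathcal F(a,\beta)}\mathbb E\|\hat\varphi^{(q)}-\varphi^+\|^2=O\Big(n^{-\frac{2ab}{2ab+2a+1}}+n^{-\frac{2a}{2a+1}}\log n\Big).$$

**Remark 2.1.** **(i)** The first term dominates when $b<2a+1$, and hence whenever $q\le2$. For $q=1$ it equals $\varepsilon_n^2=n^{-4a/(6a+1)}$.

**(ii)** Bounds of this type are standard; compare Hall and Horowitz (2005), Darolles, Fan, Florens, and Renault (2011) and Babii and Florens (2017). We give a proof so that the upper and lower bounds refer to the same class and the same estimators of $r$ and $T$.

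## 3 Saturation under an arbitrary penalty

### 3.1 Penalized estimators

A *penalty* is any nonrandom function $P:L^2\to(-\infty,+\infty]$.

**Definition 3.1.** *Given a measure of fit $Q$, a function $g$ is* undominated *for $(Q,P)$ if $P(g)<\infty$ and there is no $\tilde g$ with $P(\tilde g)\le P(g)$ and $Q(\tilde g)<Q(g)$.*

EXAMPLE 3.1. Let $P\not\equiv+\infty$. For every $\alpha>0$, the minimizers of $Q+\alpha P$ and of $\sqrt Q+\alpha P$ are undominated. So are the minimizers of $Q$ subject to $P\le R$, for every $R$. A lower bound for all undominated functions therefore covers every rule for choosing $\alpha$ or $R$, including rules that use the true distribution.

EXAMPLE 3.2. The penalty may be a Sobolev, Besov, total variation or kernel norm, or the number of nonzero coefficients in a dictionary. Setting $P=+\infty$ outside a set imposes a shape restriction or a sieve. In particular, a series dimension $J'<m_n$ is obtained by setting $P=+\infty$ outside the range of $\Pi_{J'}$.

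### 3.2 A family of adapted operators

In this section $u_j=e_j$; Section 4 uses another choice. For $g\in L^2$ write $g_0=\langle g,u_0\rangle$ and $g_1=\langle g,u_1\rangle$. For $k\ge1$ define the blocks

$$B_k=\{2^k,\dots,2^{k+1}-1\},\qquad g_{[k]}=(\langle g,u_j\rangle)_{j\in B_k}.$$

We use $|\cdot|$ for the Euclidean norm and a prime for the transpose. Set

$$\sigma=\tfrac1{16},\qquad\tau=16^{-3a},\qquad\lambda_k=\sigma2^{-ka},\qquad\nu_k=\tau\lambda_k2^{-k/2}/k .$$

Let $\Theta$ be the set of sequences $(\theta,v)=(\theta_k,v_k)_{k\ge1}$ with $\theta_k,v_k\in\mathbb R^{B_k}$ and $|\theta_k|,|v_k|\le2$. For $(\theta,v)\in\Theta$, define $T$ by

$$\begin{aligned}
&\langle Tg,e_0\rangle=g_0,\qquad \langle Tg,e_1\rangle=\sigma g_1,\\
&(\langle Tg,e_{2j-1}\rangle)_{j\in B_k}=\lambda_k\,(g_{[k]}+\tau g_1\theta_k),\\
&\langle Tg,e_{2k}\rangle=\nu_k\,v_k'g_{[k]} .
\end{aligned}\tag{3.1}$$

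The indices $2j-1$, $j\in B_k$, and the index $2k$ are called the *rows of block $k$*.

Let $\mu$ be the largest eigenvalue of $T^\star T$ on $e_0^\perp$, and let $\varphi$ be the corresponding eigenfunction with $\varphi_1=1$. Draw $(Z,W)$ from the kernel $f$ of $T$, and put

$$Y=\varphi(Z)+U,\qquad U=\{\Phi^{-1}(F_{Z|W}(Z|W))+V\}/\sqrt2 .$$

Here $\Phi$ is the standard normal distribution function and $V$ is an independent standard normal variable.

**Proposition 3.1.** *For every $(\theta,v)\in\Theta$ these objects are well defined, and the following hold.*

1. *The kernel $f$ is a continuous density with uniform marginals and $1/2\le f\le3/2$.*
2. *The operator $T$ is adapted, and hence injective.*
3. *The error $U$ is standard normal and independent of $W$, while $\mathbb E(U|Z)\ne0$.*
4. *The distribution belongs to $\mathcal F(a,\beta)$ for every $\beta>0$.*

Finally, let $\Lambda$ be the law of independent vectors $\theta_k,v_k\sim N(0,2^{-k}I)$, conditioned on $\Theta$. This event has positive probability, because $\mathbb P(|\theta_k|>2)\le\exp(-2^{k-1})$. The measure $\Lambda$ depends neither on the penalty nor on $n$.

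### 3.3 Saturation with known conditional expectation

**Theorem 3.1.** *Let $a\ge2$. There is $c>0$, depending only on $a$, such that the following holds for every penalty $P$ and $\Lambda$-almost every $(\theta,v)$. There are unbiased Gaussian estimators $\hat r_\delta$ of $r$, with $\mathbb E\|\hat r_\delta-r\|^2\le\delta$, such that, with probability tending to one as $\delta\to0$, every $g$ that is undominated for $(\|\hat r_\delta-T\cdot\|^2,P)$ satisfies*

$$\|g-\varphi\|^2\ge c\,\delta^{2/3}.$$

**Remark 3.1.** **(i)** In its worst-case form, the barrier conjectured in Remark 2.1(iii) of FJV thus extends from the $L^2$ penalty to every penalty. The estimators in the proof satisfy $\|\hat r_\delta-r\|^2\le\delta$ with probability tending to one, so the bound also holds for worst-case deterministic noise.

**(ii)** An exceptional set depending on $P$ is unavoidable. The penalty $\|(T^\star T)^{-\beta/2}g\|^2$ of Theorem 3.1 of FJV does not saturate for the operator from which it is built.

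**(iii)** There is no conflict with their Theorems 3.2 and 3.3, which assume Sobolev smoothness of $\varphi$. By (A.2) below, $\varphi\in H^s$ for $s<2a$, but $\varphi\notin H^{2a}$ almost surely. The equivalence between source conditions and Sobolev smoothness stated in their Remark 3.1(i) therefore does not hold for all $\beta$ and all adapted operators.

### 3.4 Saturation of the general penalized estimator

Let $\hat Q_{J,K}(g)=\|\hat r-\hat Tg\|^2$, with $\hat r$ and $\hat T$ as in (2.1). The next theorem is our main result.

**Theorem 3.2.** *Let $a\ge2$. There is $c>0$, depending only on $a$, with the following property. For each $n$, let $\mathcal P_n$ be a nonrandom set of at most $\exp(cm_n)$ penalties. Then, for $\Lambda$-almost every $(\theta,v)$, with probability tending to one,*

$$\|g-\varphi\|^2> c^2\,n^{-\frac{4a}{6a+1}}$$

*simultaneously for all admissible $(J,K)$, all $P\in\mathcal P_n$ and all $g$ that are undominated for $(\hat Q_{J,K},P)$.*

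*The same holds for the two-stage least squares criterion, in which $\hat r-\hat Tg$ is weighted by the inverse of the empirical Gram matrix of $e_0(W),\dots,e_K(W)$.*

**Remark 3.2.** **(i)** The list $\mathcal P_n$ may contain every Sobolev order, sieve dimension and combination of finitely many penalty weights on grids of polynomial size. The overall weight $\alpha$ ranges over the whole half-line.

**(ii)** The order $m_n$ of $\log|\mathcal P_n|$ cannot be increased. By (A.2) and a blockwise volume bound, the functions $\varphi$ in our family have an $\epsilon$-net whose log-cardinality is $O(\epsilon^{-1/(2a)})$. Attach to each point of the net the penalty that is finite only there. If $\log|\mathcal P_n|/m_n\to\infty$ is allowed, some undominated function is then within $o(\varepsilon_n)$ of $\varphi$.

**(iii)** The barrier equals $(m_n/n)^{2/3}$. The exponent $2/3$ thus applies to the noise in the first $m_n$ coefficients, and not to the total error of a particular $\hat r$. Indeed, take $K$ as in Theorem 2.1, and suppose that $f_W$ and $\operatorname{Var}(Y|W)$ are bounded below. Then $\{\mathbb E\|\hat r-r\|^2\}^{2/3}\gtrsim n^{-4a/(6a+3)}$, and the Tikhonov estimator converges faster than this. The conjecture of FJV is therefore false if it is read as a statement about each given $\hat r$.

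## 4 The nonidentified case and the best rate attainable by penalization

Repeat the construction of Section 3.2 with $u_j=e_{2j}$. The null space of $T$ is now the closed span of the odd cosines. The function $\varphi$ is orthogonal to it in $H^s$ for $0\le s<2a$. Hence $\varphi$ is both the minimal $L^2$ norm solution and the minimal $H^s$ norm solution studied in Section 4 of FJV.

**Theorem 4.1.** *With $u_j=e_{2j}$, parts 1, 3 and 4 of Proposition 3.1 and Theorems 3.1 and 3.2 remain true, with $\varphi=\varphi^+$.*

Call $(\hat\varphi_n)$ a *penalized estimator* if there are lists $\mathcal P_n$ as in Theorem 3.2 such that $\hat\varphi_n$ is almost surely undominated for some $P\in\mathcal P_n$ and some admissible $(J,K)$. Both may be selected from the data. Theorems 2.1, 3.2 and 4.1 immediately give the following.

**Corollary 4.1.** *Let $a\ge2$ and $\beta\ge2$.*

1. *For every penalized estimator there are an identified and a nonidentified $F\in\mathcal F(a,\beta)$ under each of which*
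$$\liminf_{n\to\infty}\;n^{\frac{4a}{6a+1}}\,\mathbb E\|\hat\varphi_n-\varphi^+\|^2>0 .$$
2. *The $L^2$ penalty attains the rate $n^{-4a/(6a+1)}$ uniformly on $\mathcal F(a,\beta)$.*
3. *If $\beta>2$, then $\hat\varphi^{(2)}$ attains uniformly the faster rate $n^{-2ab/(2ab+2a+1)}$, where $b=\min(\beta,4)$.*

For instance, when $a=2$ and $\beta=4$, the best rate of a penalized estimator is $n^{-8/13}$, whereas two Tikhonov steps give $n^{-16/21}$.

## 5 Discussion

A source condition ties the regression function to the operator. A fixed penalty can exploit this tie up to $\beta=2$, and the $L^2$ penalty already does so. In the worst case over the classes considered here, no choice of penalty, constraint or tuning rule goes further. The obstruction occurs with adapted operators, so it is not caused by a lack of identification.

The second Tikhonov step escapes the bound because its penalty is centred at a first estimate, and so depends on the data. Penalties constructed from the data, other than by selection from a list, are outside our theorems. So are kernel first stages, general weighting matrices and series dimensions outside (2.2). We do not claim that the range (2.2) or the condition $a\ge2$ is the widest possible.

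## A Proofs

We write $A\lesssim B$ if $A\le CB$ for a constant $C$ that depends only on the fixed parameters. We identify $\mathbb R^{N+1}$ with the range of $\Pi_N$, and put $\mathbf e=(e_0,\dots,e_N)'$. The integer $n$ is taken large.

**Lemma A.1.** *Suppose that $f\le M$ and $1\le N\le n^\kappa$. With probability at least $1-n^{-8}$, both*

$$n^{-1}\sum_i\mathbf e(W_i)\mathbf e(Z_i)'\qquad\text{and}\qquad \hat G=n^{-1}\sum_i\mathbf e(W_i)\mathbf e(W_i)'$$

*are within $C\sqrt{N\log n/n}$ of their expectations in operator norm.*

*Proof.* We use Theorem 1.6 of Tropp (2012). Let $X_i$ be independent centred $d\times d$ matrices with $\|X_i\|\le R$, $\|\sum\mathbb EX_iX_i'\|\le V$ and $\|\sum\mathbb EX_i'X_i\|\le V$. Then

$$\mathbb P\Big(\Big\|\sum X_i\Big\|\ge x\Big)\le2d\exp\{-x^2/(2V+2Rx/3)\}.$$

Since $|\mathbf e|^2\le2(N+1)$ and the marginal densities are at most $M$, this applies with $R=4(N+1)/n$ and $V=2M(N+1)/n$. □

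**Proof of Theorem 2.1.** Put $S=T^\star T$, $\hat S=\hat T^\star\hat T$, $\hat R=\alpha(\alpha I+\hat S)^{-1}$, $\hat H=(\alpha I+\hat S)^{-1}\hat T^\star$ and $\xi=\hat r-\hat T\varphi^+$. By induction on $q$,

$$\hat\varphi^{(q)}-\varphi^+=\sum_{l=0}^{q-1}\hat R^l\hat H\xi-\hat R^q\varphi^+,\qquad \|\hat R\|\le1,\quad\|\hat H\|\le\alpha^{-1/2}.$$

Let $\eta=n^{-a/(2a+1)}\sqrt{\log n}$, so that $\eta\le n^{-1/3}\le\alpha$. By Lemma A.1 and Assumption 2.1, $\|\hat T-T\|\lesssim\eta$ outside an event of probability at most $n^{-8}$. That event contributes $O(\alpha^{-1}Kn^{-4})$ to the risk, by the Cauchy–Schwarz inequality, because $\|\hat\varphi^{(q)}\|\le q\alpha^{-1/2}\|\hat r\|$ and $\mathbb E\|\hat r\|^4\lesssim K^2$. We now work on its complement.

*Bias.* For $p\ge1$, the map $A\mapsto A^p$ is Lipschitz on bounded sets of positive operators. This is clear for integer $p$. For $1<p<2$, use

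$$A^p=c_p\int_0^\infty A^2(A+x)^{-1}x^{p-2}\,dx .$$

The map $A\mapsto A^2(A+x)^{-1}=A-x+x^2(A+x)^{-1}$ has Lipschitz constant $O(\min(1,1/x))$, which is integrable against $x^{p-2}$. Other values of $p$ follow by taking products.

Since $\varphi^+=S^{b/2}\psi_b$ with $\|\psi_b\|\lesssim1$, and $1\le b/2\le q$, we obtain

$$\|\hat R^q\varphi^+\|\lesssim\|\hat R^q\hat S^{b/2}\|+\|S^{b/2}-\hat S^{b/2}\|\lesssim\alpha^{b/2}+\eta .$$

*Stochastic term.* We have $\mathbb E\xi=\Pi_KT(I-\Pi_J)\varphi^+$, and $\varphi^+=T^\star h$ with $\|h\|\lesssim1$. Hence $\|\mathbb E\xi\|\lesssim J^{-2a}\lesssim\eta^2$. By part 1 of Assumption 2.1, the covariance operator of $\xi_0=\xi-\mathbb E\xi$ has norm $O(1/n)$. With $k=\lceil\alpha^{-1/(2a)}\rceil$,

$$\|\hat H\xi\|\lesssim\alpha^{-1/2}\big(\eta^2+\|\Pi_k\xi_0\|\big)+\alpha^{-1}\big(\|T^\star(I-\Pi_k)\xi_0\|+\eta\|\xi_0\|\big).$$

Now $\sum_{j>k}\|T^\star e_j\|^2\lesssim k^{1-2a}\le k\alpha$. The mean square of the right-hand side is therefore at most a constant times

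$$\frac{\eta^4}\alpha+\frac k{n\alpha}+\frac{\eta^2K}{n\alpha^2}\lesssim\alpha^b+\eta^2 .\qquad\square$$

The remaining proofs cover $u_j=e_j$ and $u_j=e_{2j}$ together, and so they also prove Theorem 4.1.

**Proof of Proposition 3.1.** The kernel of (3.1) is

$$f(z,w)=1+\sigma u_1(z)e_1(w)+\sum_{k\ge1}\sum_{j\in B_k}\Big[\lambda_k\{u_j(z)+\tau\theta_{k,j}u_1(z)\}e_{2j-1}(w)+\nu_kv_{k,j}u_j(z)e_{2k}(w)\Big].$$

The series converges uniformly, and

$$|f-1|\le2\sigma\Big[1+\sum_{k\ge1}2^{-2k}\big(2^k+2\tau2^{k/2}+2\tau\big)\Big]<\frac12 .$$

Each nonconstant term integrates to zero in each variable. This proves part 1.

Let $T_0$ be the operator with $\theta=v=0$. Then

$$\|T_0g\|^2=g_0^2+\sigma^2g_1^2+\sum_k\lambda_k^2|g_{[k]}|^2,\qquad\|(T-T_0)g\|\le2\tau\|T_0g\| .$$

This gives part 2 when $u_j=e_j$, and the null space stated in Section 4 when $u_j=e_{2j}$. In both cases it gives $\|T(I-\Pi_l)\|\lesssim l^{-a}$. The odd rows of block $k$ form an operator of norm at most $2\lambda_k$, and its even row has norm at most $2\nu_k$. Summing over the rows beyond $l$ gives $\|(I-\Pi_l)T\|\lesssim l^{-a}$.

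The variable $F_{Z|W}(Z|W)$ is uniform and independent of $W$. It is smaller than $1/2$ when $Z<1/3$. This proves part 3.

The space $e_0^\perp$ is invariant under $T^\star T$, and $\sigma^2\le\|Tu_1\|^2\le\mu\le(1+2\tau)^2\sigma^2$. Put $E_k=\lambda_k^2I+\nu_k^2v_kv_k'$, so that $\|E_k\|\le2\lambda_k^2\le\sigma^2/8$. Block $k$ of the equation $T^\star T\varphi=\mu\varphi$ reads

$$E_k\varphi_{[k]}+\tau\lambda_k^2\varphi_1\theta_k=\mu\varphi_{[k]}.$$

An eigenfunction lies in the closed span of the $u_j$, $j\geq 1$. It is therefore determined by $\varphi_1$, which must be nonzero. With $\varphi_1=1$,

$$\varphi_{[k]}=\tau\lambda_k^2(\mu I-E_k)^{-1}\theta_k. \tag{A.1}$$

Let $\gamma_k=\tau2^{-2ka}$ and $\delta_0=1/100$. The eigenvalues of $(\mu I-E_k)/\sigma^2$ lie in $[1-2^{1-2ka},1+5\tau]$, and $\tau\le16^{-6}$. Hence, uniformly on $\Theta$,

$$|\varphi_{[k]}|\le3\gamma_k\ \text{ for all }k,\qquad|\varphi_{[k]}-\gamma_k\theta_k|\le\delta_0\gamma_k\ \text{ for large }k. \tag{A.2}$$

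It follows that $\varphi$ is uniformly bounded, $\|\varphi\|\le2$, and $\|(I-\Pi_J)\varphi\|\lesssim J^{-2a}$. Finally, $\varphi^+=\varphi=(T^\star T)^{\beta/2}(\mu^{-\beta/2}\varphi)$, which completes part 4. □

The next lemma says that a set which stays away from its mirror image has small Gaussian measure.

**Lemma A.2.** *Let $A\subset\mathbb R^d\times\mathbb R^d$. Suppose that no two points $(s,t),(\tilde s,\tilde t)$ of $A$, distinct or not, satisfy both $|\tilde s-t|\le\delta_0$ and $|\tilde t-s|\le\delta_0$. Then the closure of $A$ has $N(0,d^{-1}I)$-measure at most $\exp(-d\delta_0^2/8)$.*

*Proof.* Assume that $A$ is nonempty, and let $A^*$ be its image under $(s,t)\mapsto(t,s)$. The distance between $A$ and $A^*$ is at least $\delta_0$. The function

$$H(x)=\{\operatorname{dist}(x,A^*)-\operatorname{dist}(x,A)\}/2$$

is 1-Lipschitz, and is at least $\delta_0/2$ on the closure of $A$. It changes sign under the exchange, so it has mean zero. For such a function, Gaussian concentration gives $\mathbb P(H\ge x)\le\exp(-dx^2/2)$; see Boucheron, Lugosi, and Massart (2013, Theorem 5.6). □

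We now study an idealized criterion. Let $N=N_n$ satisfy $m_n/2\le N\le n^\kappa$, and let $\Gamma=\sum_{j\le N}\Gamma_je_j$ have independent standard normal coefficients. Define

$$Q_{J,K}(g)=\big\|\Pi_K\{T(\varphi-\Pi_Jg)+n^{-1/2}\Gamma\}\big\|^2 .$$

**Lemma A.3.** *Let $c=\tau^4\sigma^2/2$ and $\Delta_n=c/(n\log^2n)$. Let $\mathcal P_n$ be a nonrandom set of at most $\exp(cm_n)$ penalties. Let $\mathcal I_n$ be a nonrandom set of at most $n$ pairs $(J,K)$ with $m_n\le J\le\infty$ and $\log n\le K\le\infty$.*

*For $\Lambda$-almost every $(\theta,v)$, the following holds on a set of values of $\Gamma$ whose probability tends to one. For all $P\in\mathcal P_n$, all $(J,K)\in\mathcal I_n$ and all $g$ with $\|g-\varphi\|\le c\varepsilon_n$, there is $\tilde g$ with*

$$\|\tilde g-\varphi\|\le\varepsilon_n,\qquad P(\tilde g)\le P(g),\qquad Q_{J,K}(\tilde g)\le Q_{J,K}(g)-\Delta_n. \tag{A.3}$$

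*Proof.* Give $\omega=(\theta,v,\Gamma)$ the product Gaussian law, without conditioning on $\Theta$. Fix $P$ and $(J,K)$, and write $Q=Q_{J,K}$. Call $g$ a *witness at $\omega$* if $\|g-\varphi\|\le c\varepsilon_n$ and no $\tilde g$ satisfies (A.3).

*Step 1: the two vectors to be exchanged.* Choose $m=2^\ell$ with $m_n/16<m\le m_n/8$. Then $\Pi_J$ leaves $u_1$ and the blocks $\ell$ and $\ell+1$ unchanged. Moreover $4m\le N$ and $2\ell+2\le\min(K,N)$. We distinguish two cases.

* Case 1: $K\ge4m-2$. Put $k=\ell$, $s=\theta_k$ and $t=m^{-1/2}(\Gamma_{2j-1})_{j\in B_k}$. All rows of block $k$ enter $Q$.
* Case 2: $K<4m-2$. Put $k=\ell+1$, $s=\theta_k$ and $t=\operatorname{sign}(\Gamma_{2k})\,v_k$. The only row of block $k$ that enters $Q$ is $2k$.

Let $\zeta$ collect the remaining coordinates of $\omega$; in Case 2 these include $\Gamma_{2k}$. In both cases $(s,t)$ is $N(0,2^{-k}I)$ and independent of $\zeta$. With $\gamma=\gamma_k$ we have

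$$\tau\varepsilon_n\le\gamma\le16^{-a}\varepsilon_n,\qquad \frac{\tau^2\sigma}{\sqrt n\log n}\le\nu_k\gamma\lesssim\frac1{\sqrt n\log n}. \tag{A.4}$$

In particular $c\varepsilon_n\le\delta_0\gamma$. Call $\omega$ *regular* if $(\theta,v)\in\Theta$ and

$$\|\Gamma\|\le\sqrt n,\qquad|\Gamma_{2\ell}|\le\log n,\qquad|\Gamma_{2\ell+2}|\ge(\log n)^{-1/2}, \tag{A.5}$$

$$\big||s|^2-1\big|\le\delta_0,\qquad\big||t|^2-1\big|\le\delta_0,\qquad|s't|\le\delta_0. \tag{A.6}$$

*Step 2: controlling the other rows.* Write $Q=D+C$, where $D$ is the sum of the squared residuals in the rows of block $k$ that enter $Q$. Let $\varphi^-$ be $\varphi$ with block $k$ deleted. By (3.1) and (A.1), both $\varphi^-$ and $C$ depend on $(s,t)$ only through $\mu$. We write them as $\varphi^-(\zeta,\mu)$ and $C(\zeta,\mu,g)$, and let $\mu$ vary freely in $[\sigma^2,2\sigma^2]$.

Restrict $\zeta$ by the bounds defining $\Theta$ and by $\|\Gamma\|\le\sqrt n$. It then ranges over a set that is compact in the product topology. For $\|g\|\le3$, both $\varphi^-$ and $C$ are bounded and Lipschitz in $\mu$, with constants independent of $n$. They are also continuous in $\zeta$, uniformly in $(\mu,g)$, because the blocks of $T$ and of $\varphi$ decay geometrically. We can therefore divide the range of $\zeta$ into finitely many Borel *cells*, on each of which $\varphi^-$ and $C$ vary by at most $n^{-2}$ for every fixed $(\mu,g)$.

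Give a witness $g$ at a regular $\omega$ the *label*

$$\big(\lfloor n^2\mu\rfloor,\ \lfloor n^2C(\zeta,\mu,g)\rfloor\big).$$

There are $O(n^4)$ labels.

*Step 3: exchanged witnesses cannot coexist.* Let $g$ and $\tilde g$ be witnesses at regular points $\omega$ and $\tilde\omega$, with the same cell and the same label. Quantities attached to $\tilde\omega$ carry a tilde. Suppose that

$$|\tilde s-t|\le\delta_0,\qquad|\tilde t-s|\le\delta_0 .$$

These hypotheses are symmetric, so we may assume that $P(\tilde g)\le P(g)$. This is the only place where the penalty is used. We show that $\tilde g$ satisfies (A.3) at $\omega$, which contradicts that $g$ is a witness. Below, $Q$, $C$ and $D$ are evaluated at $\omega$.

By Step 2, (A.2), (A.4) and (A.6),

$$\|\tilde g-\varphi\|\le4\gamma+O(n^{-2})\le\varepsilon_n,\qquad C(\tilde g)\le C(g)+O(n^{-2}). \tag{A.7}$$

Put $h=\varphi-g$ and $\tilde h=\varphi-\tilde g$. Since $\varphi_1=\tilde\varphi_1=1$, we have $|h_1|,|\tilde h_1|,|h_{[k]}|\le\delta_0\gamma$. Applying (A.2) at both points gives

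$$|\tilde h_{[k]}-\gamma(s-t)|\le4\delta_0\gamma. \tag{A.8}$$

In Case 1, let

$$\rho=\lambda_k\gamma\sqrt{n/m}=\sigma\tau(m_n/m)^{3a+1/2}\in[\sigma\tau,1/4].$$

By (3.1), the residuals of $g$ and $\tilde g$ in the odd rows of block $k$ are

$$\sqrt{m/n}\,(t+\rho w)\qquad\text{and}\qquad\sqrt{m/n}\,(t+\rho\tilde w),$$

where $|w|\le2\delta_0$ and $|\tilde w-(s-t)|\le5\delta_0$. By (A.6), $t'(\tilde w-w)\le-0.9$ and $|\tilde w|^2\le2.2$. Hence

$$|t+\rho\tilde w|^2-|t+\rho w|^2\le-1.8\rho+2.2\rho^2\le-\rho .$$

By (A.4) and (A.5), row $2k$ contributes $O(\log^2n/n)$. Therefore

$$D(\tilde g)-D(g)\le-\sigma\tau m/n+O(\log^2n/n)\le-2\Delta_n .$$

In Case 2, put $y=|\Gamma_{2k}|/\sqrt n$ and $x=\nu_k\gamma$. By (A.4) and (A.5), $y\ge2x$ for large $n$. Up to a common sign, the residuals of $g$ and $\tilde g$ in row $2k$ are

$$y+\nu_kt'h_{[k]}=y+xw\qquad\text{and}\qquad y+\nu_kt'\tilde h_{[k]}=y+x\tilde w .$$

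Here $|w|\le2\delta_0$ and $|\tilde w+1|\le7\delta_0$, by (A.6) and (A.8). Therefore

$$D(\tilde g)-D(g)=x(\tilde w-w)\{2y+x(\tilde w+w)\}\le-x^2\le-2\Delta_n .$$

In both cases, (A.7) now gives (A.3). The required size of $n$ does not depend on $\omega$, $P$, $J$ or $K$.

*Step 4: probability of a witness.* Fix a cell and a label. Let $A$ be the set of pairs $(s,t)$ arising from regular points in that cell that have a witness with that label. By Step 3 and Lemma A.2, the closure $\bar A$ has probability at most $\exp(-\delta_0^2m_n/128)$.

Take the union of the sets $\text{cell}\times\bar A$. Since $\zeta$ is independent of $(s,t)$ and the cells are disjoint, this Borel set has probability $O(n^4)\exp(-\delta_0^2m_n/128)$, whatever the number of cells. It contains every regular point that has a witness. No measurability of $P$ is needed.

Now take the union over $\mathcal P_n$ and $\mathcal I_n$. Add the events on which (A.6) fails, for either definition of $(s,t)$. These have probability $O(e^{-c'm_n})$ for some $c'>0$, by the chi-square tail bound applied to $s$, $t$ and $s\pm t$. Since $c\le\delta_0^2/256$, the resulting Borel sets $\mathcal B_n$ satisfy $\sum_n\mathbb P(\mathcal B_n)<\infty$.

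Let $p_n(\theta,v)$ be the probability of the section of $\mathcal B_n$ at $(\theta,v)$. By Fubini's theorem,

$$\int\sum_np_n\,d\Lambda\le\sum_n\mathbb P(\mathcal B_n)/\mathbb P(\Theta)<\infty .$$

Thus $p_n\to0$ for $\Lambda$-almost every $(\theta,v)$. Finally, (A.5) involves only $\Gamma$ and holds with probability tending to one. □

**Proof of Theorem 3.1.** Apply Lemma A.3 with $\mathcal P_n=\{P\}$, $\mathcal I_n=\{(\infty,\infty)\}$ and $N=\lfloor m_n\rfloor$. Given $\delta$, let $n$ be the smallest integer with $2\varepsilon_n^3\le\delta$, and put $\hat r_\delta=r+n^{-1/2}\Gamma$. Then

$$\mathbb E\|\hat r_\delta-r\|^2=(N+1)/n\le\delta,\qquad Q_{\infty,\infty}(g)=\|\hat r_\delta-Tg\|^2 .$$

By (A.3), with probability tending to one, no $g$ with $\|g-\varphi\|\le c\varepsilon_n$ is undominated. Since $\varepsilon_n^3\ge\delta/8$ for small $\delta$, the theorem holds with constant $c^2/4$. □

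**Proof of Theorem 3.2.** Fix $(\theta,v)\in\Theta$. Let $N=\lfloor n^\kappa\rfloor$ and $\eta=\sqrt{N/n}\,\log n$. The condition on $\kappa$ gives $(1-\kappa)/2>(2a+1)/(6a+1)$. Hence

$$\eta=o(\varepsilon_n),\qquad\eta\varepsilon_n^2=o(\Delta_n). \tag{A.9}$$

The matrix $\hat G$ of Lemma A.1 has mean $I$. It is almost surely invertible, since a nonzero cosine polynomial of degree at most $N$ has at most $N$ zeros in $[0,1]$. The $U_i$ are standard normal and independent of the $W_i$. Therefore

$$\Gamma=\hat G^{-1/2}\,n^{-1/2}\sum_iU_i\mathbf e(W_i)$$

is exactly standard normal. We use this $\Gamma$ in the definition of $Q_{J,K}$.

Define $\mathcal Eh=n^{-1}\sum_ih(Z_i)\mathbf e(W_i)-\Pi_NTh$. With probability tending to one,

$$\|\hat G-I\|\le\eta,\qquad\|\mathcal E\Pi_N\|\le\eta,\qquad n^{-1/2}\|\Gamma\|\le\eta,\qquad\|\mathcal E(I-\Pi_N)\varphi\|\le\eta\varepsilon_n .$$

The first two bounds follow from Lemma A.1. The last two follow from Markov's inequality, because $\mathbb E\|\Gamma\|^2=N+1$ and

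$$\mathbb E\|\mathcal E(I-\Pi_N)\varphi\|^2\le2(N+1)\|(I-\Pi_N)\varphi\|^2/n\lesssim N\varepsilon_n^2/n .$$

Work on this event. Let $(J,K)$ be admissible, let $\|g-\varphi\|\le\varepsilon_n$, and put $h=\varphi-\Pi_Jg$. Then $\|h\|\lesssim\varepsilon_n+J^{-2a}\lesssim\varepsilon_n$ and $(I-\Pi_N)h=(I-\Pi_N)\varphi$. Moreover,

$$\hat r-\hat Tg=\Pi_K\{Th+n^{-1/2}\Gamma\}+\Pi_K\{\mathcal Eh+n^{-1/2}(\hat G^{1/2}-I)\Gamma\}.$$

The first term has norm $O(\varepsilon_n)$, and the second has norm $O(\eta\varepsilon_n)$. By (A.9), uniformly in $g$, $J$ and $K$,

$$|\hat Q_{J,K}(g)-Q_{J,K}(g)|\lesssim\eta\varepsilon_n^2=o(\Delta_n). \tag{A.10}$$

The inverse of any leading block of $\hat G$ is within $2\eta$ of the identity. Hence (A.10) also holds for the two-stage least squares criterion.

Apply Lemma A.3 with $\mathcal I_n$ the set of admissible pairs, of which there are at most $n^{2\kappa}\le n$. For $\Lambda$-almost every $(\theta,v)$, with probability tending to one, each $g$ with $\|g-\varphi\|\le c\varepsilon_n$ has a competitor $\tilde g$ satisfying (A.3). By (A.10), we have $\hat Q_{J,K}(\tilde g)<\hat Q_{J,K}(g)$, while $P(\tilde g)\le P(g)$. So no such $g$ is undominated. □

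## References

Babii, A., and J.-P. Florens (2017): "Is completeness necessary? Estimation in nonidentified linear models," arXiv:1709.03473.

Boucheron, S., G. Lugosi, and P. Massart (2013): *Concentration Inequalities*. Oxford University Press.

Celentano, M., and A. Montanari (2022): "Fundamental barriers to high-dimensional regression with convex penalties," *Ann. Statist.*, 50, 170–196.

Chen, X., and D. Pouzo (2012): "Estimation of nonparametric conditional moment models with possibly nonsmooth generalized residuals," *Econometrica*, 80, 277–321.

Chen, X., and M. Reiss (2011): "On rate optimality for ill-posed inverse problems in econometrics," *Econometric Theory*, 27, 497–521.

Darolles, S., Y. Fan, J.-P. Florens, and E. Renault (2011): "Nonparametric instrumental regression," *Econometrica*, 79, 1541–1565.

Dauber, A., M. Feder, T. Koren, and R. Livni (2020): "Can implicit bias explain generalization? Stochastic convex optimization as a case study," *Advances in Neural Information Processing Systems*, 33.

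Florens, J.-P., J. Johannes, and S. Van Bellegem (2011): "Identification and estimation by penalization in nonparametric instrumental regression," *Econometric Theory*, 27, 472–496. Statement numbers refer to the revision of August 18, 2009.

Groetsch, C. W. (1984): *The Theory of Tikhonov Regularization for Fredholm Equations of the First Kind*. Pitman, Boston.

Hall, P., and J. L. Horowitz (2005): "Nonparametric methods for inference in the presence of instrumental variables," *Ann. Statist.*, 33, 2904–2929.

Herdman, T., R. D. Spies, and K. G. Temperini (2011): "Global saturation of regularization methods for inverse ill-posed problems," *J. Optim. Theory Appl.*, 148, 164–196.

Li, Y., H. Zhang, and Q. Lin (2023): "On the saturation effect of kernel ridge regression," *International Conference on Learning Representations*; arXiv:2405.09362.

Mathé, P. (2004): "Saturation of regularization methods for linear ill-posed problems in Hilbert spaces," *SIAM J. Numer. Anal.*, 42, 968–973.

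Neubauer, A. (1997): "On converse and saturation results for Tikhonov regularization of linear ill-posed problems," *SIAM J. Numer. Anal.*, 34, 517–527.

Newey, W. K., and J. L. Powell (2003): "Instrumental variable estimation of nonparametric models," *Econometrica*, 71, 1565–1578.

Samuelson, P. A. (1938): "A note on the pure theory of consumer's behaviour," *Economica*, 5, 61–71.

Tropp, J. A. (2012): "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 12, 389–434.

Wu, J., P. L. Bartlett, S. M. Kakade, J. D. Lee, and B. Yu (2025): "Risk comparisons in linear regression: Implicit regularization dominates explicit regularization," arXiv:2509.17251.

Zhang, Y., M. J. Wainwright, and M. I. Jordan (2017): "Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators," *Electron. J. Stat.*, 11, 752–799.
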